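# Quantum Poor–Verdú Bounds and the Reliability Function of Full-Rank Classical-Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two quantum versions of the Poor–Verdú lower bound on the error probability of multihypothesis testing are derived. The first uses the Hayashi–Nagaoka information spectrum, and the second uses a spectrum tilted by a parameter $\theta\ge1$. Each yields an upper bound on the reliability function of a classical-quantum channel.

The main results are achievability theorems for memoryless channels with a finite input alphabet and full-rank, finite-dimensional output states. For every such channel with two inputs, whether or not its states commute, the first bound equals the reliability function at all positive rates. For any number of inputs, the second bound exceeds the reliability function by a factor of at most $1+1/\theta$, and so converges to it as $\theta\to\infty$. Both formulas are multi-letter, and both can fail without the full-rank assumption. Whether an untilted bound is always exact for three or more inputs is left open.

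**Index Terms.** Quantum hypothesis testing, probability of error, classical-quantum channels, channel reliability function, information spectrum, tilted distributions.

## I. Introduction

In [1], Chen and Alajaji study the following generalization of an inequality of Poor and Verdú [2]. When a discrete random variable $X$ is estimated from an observation $Y$, the error probability satisfies

$$P_e\ge(1-\alpha)\Pr\left[\frac{P_{X|Y}^\theta(X|Y)}{\sum_xP_{X|Y}^\theta(x|Y)}\le\alpha\right]\tag{1}$$

for $\alpha\in[0,1]$ and $\theta\ge1$. The original inequality is the case $\theta=1$. It bounds the reliability function of a channel by the best large-deviation rate of the information density $i(X^n;Y^n)$:

$$E^*(R)\le\sup_{\mathbf X}\ \liminf_{n\to\infty}-\frac1n\log\Pr[i(X^n;Y^n)\le nR].\tag{2}$$

Poor and Verdú conjectured equality in (2), which would be the analogue for error exponents of the Verdú–Han capacity formula [3]. The conjecture fails for the binary erasure channel [4]. In [1], an exact expression is obtained for channels on which decoder ties have probability zero, by taking inputs that are uniform on a codebook and letting $\theta\to\infty$ *before* $n\to\infty$. The bound obtained in this limit was later shown to be exponentially tight for the binary symmetric channel (BSC) [5], [6].

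For classical-quantum channels, Hayashi and Nagaoka [7] established the counterpart of the Verdú–Han formula. The reliability function of a memoryless classical-quantum channel is now known above the critical rate, where Dalai's sphere-packing bound [8] is attained [9], [10]. At lower positive rates, the converse bounds of [8] do not in general meet the random coding and expurgated bounds [9]–[11]. Exact expressions for the error probability of a *given* code are available [12], but they do not produce a code from an arbitrary input distribution.

The known direct bounds in terms of the information spectrum do not give the quantum analogue of equality in (2). Let $F(P,t)$ be the lower tail of the spectrum of an input distribution $P$ at the threshold $\log t$. The bound of [7] provides a code with $M$ messages and error probability at most $2F(P,t)+4M/t$. When $M$ and $t$ have the same exponential rate, the second term does not decay exponentially. The sharper bound of [13] also contains a false-acceptance term in addition to the tail.

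In this work, we control that term by the tail itself. We consider memoryless channels with a finite input alphabet whose output states are finite-dimensional and have all eigenvalues at least $w>0$.

- If the channel has two inputs, then every input distribution $P$ of length $n$ yields a code with error probability at most $20F(P,t)$, provided $t\ge400n^2w^{-4}M$. Hence the quantum form of (2) is an equality at every $R>0$; see Theorem 3. The same holds for larger alphabets under a joint diagonalizability condition.
- For any finite input alphabet, the tilted bound satisfies $\frac{\theta}{\theta+1}E^{(\theta)}_{\rm PV}(R)\le E^*(R)\le E^{(\theta)}_{\rm PV}(R)$ for all $R>0$ and $\theta\ge1$; see Theorem 4. This gives a formula in which the inputs are unrestricted and $\theta\to\infty$ *after* $n\to\infty$.

To our knowledge, these are the first Poor–Verdú formulas valid at all positive rates for channels with noncommuting outputs.

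Both proofs bound the variance of the test for one codeword in the output state of another. A small variance means that the test either nearly always rejects that state or nearly always accepts it. Pairs of the second kind are rare enough to be expurgated.

Several ingredients are borrowed. Expurgation is due to Gallager [14], and isoperimetric inequalities were applied to decoding regions by Tillich and Zémor [15]. The tilted spectrum uses the Nussbaum–Szkoła distribution [16] and an operator that appears in the strong converse of Ogawa and Nagaoka [17]. The joint decomposition of two states is the one underlying Matsumoto's reverse test [18]. Truncating eigenvectors and decoding in order of decreasing eigenvalue follow Li [19], [20].

Section II proves the two hypothesis testing bounds. Section III applies them to the reliability function, proves the achievability theorems and gives examples. Section IV concludes. Logarithms are natural.

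## II. Error lower bounds for quantum multihypothesis testing

All Hilbert spaces are finite-dimensional. We write $\|\cdot\|$ for the operator or vector norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Spectral projectors are written with braces, so that $\{A\le B\}$ projects onto the eigenvectors of $A-B$ with nonpositive eigenvalues. For a projector $D$, we set $\bar D\triangleq I-D$.

Suppose that one of finitely many states $\rho_x$ is prepared, with prior probability $p(x)$, and put $\omega_x\triangleq p(x)\rho_x$. A measurement $\{T_x\}$ has error probability $P_e=\sum_x\operatorname{Tr}[\omega_x(I-T_x)]$. Let $\Sigma_\theta\triangleq\sum_x\omega_x^\theta$.

**Theorem 1.** For every measurement and every $\alpha\in[0,1]$,

$$P_e\ge(1-\alpha)\sum_x\operatorname{Tr}\big[\omega_x\{\omega_x\le\alpha\Sigma_1\}\big].\tag{3}$$

Furthermore, for every $\theta\ge1$ and with $c\triangleq\alpha^{1/\theta}$,

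$$P_e\ge\left(\frac{1-c}{1+\sqrt{2c}}\right)^2\sum_x\sum_\lambda\lambda\operatorname{Tr}\big[\{\omega_x=\lambda\}\{\alpha\Sigma_\theta\ge\lambda^\theta\}\big],\tag{4}$$

where $\lambda$ runs over the distinct eigenvalues of $\omega_x$.

*Note:* For commuting states, the sum in (4) is the probability in (1), and the sum in (3) is that probability at $\theta=1$.

*Proof:* Let $D_x=\{\omega_x>\alpha\Sigma_1\}$. Since $0\le T_x\le I$ and $\Sigma_1\ge\omega_x$,

$$\operatorname{Tr}[(\omega_x-\alpha\Sigma_1)T_x]\le\operatorname{Tr}[(\omega_x-\alpha\Sigma_1)D_x]\le(1-\alpha)\operatorname{Tr}[\omega_xD_x].$$

The left side sums over $x$ to $1-P_e-\alpha$. This gives (3).

For (4), let $\tau=\Sigma_\theta^{1/\theta}$ and restrict all operators to its support. The function $s\mapsto s^{1/\theta}$ is operator monotone, and $\operatorname{Tr}(\sum_xB_x)^{1/\theta}\le\sum_x\operatorname{Tr}B_x^{1/\theta}$ for $B_x\ge0$ by Rotfel'd's inequality [21]. Hence

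$$\Delta_x\triangleq\tau-\omega_x\ge0,\qquad\sum_x\operatorname{Tr}[\Delta_xT_x]=\operatorname{Tr}\tau-(1-P_e)\le P_e.$$

Define $Z_x=\tau^{-1/2}\big(\Delta_xT_x-\omega_x(I-T_x)\big)$. The block row $\big(\tau^{-1/2}\Delta_x^{1/2},\,-\tau^{-1/2}\omega_x^{1/2}\big)$ has norm one, so

$$\sum_x\|Z_x\|_2^2\le\sum_x\Big(\|\Delta_x^{1/2}T_x\|_2^2+\|\omega_x^{1/2}(I-T_x)\|_2^2\Big)\le2P_e.$$

Now $\tau-\omega_x=\tau(I-T_x)+\tau^{1/2}Z_x$. Let $f$ and $e$ run over orthonormal eigenbases of $\tau$ and $\omega_x$, with eigenvalues $s$ and $\lambda$. Taking matrix elements and multiplying by $\sqrt\lambda/s$ gives

$$\Big(1-\frac\lambda s\Big)\sqrt\lambda\,\langle f|e\rangle=\langle f|(I-T_x)\omega_x^{1/2}|e\rangle+\sqrt{\frac\lambda s}\,\langle f|Z_x|e\rangle.$$

The double sum in (4), call it $S$, is the sum of $\lambda|\langle f|e\rangle|^2$ over the triples $(x,e,f)$ with $\lambda\le cs$. Minkowski's inequality over these triples yields $(1-c)\sqrt S\le\sqrt{P_e}+\sqrt{2cP_e}$, which is (4). ∎

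## III. Channel reliability function

### A. Preliminaries

A memoryless classical-quantum channel assigns a state $\rho_a$ on $\mathbb C^d$ to each letter $a$ of a finite alphabet $\mathcal X$. The word $x\in\mathcal X^n$ produces $\rho_x=\rho_{x_1}\otimes\cdots\otimes\rho_{x_n}$. We call the tensor factors *sites*.

The channel has *full rank* if $\rho_a\ge wI$ for all $a$ and some $w>0$. In that case $d\le1/w$. Moreover, every operator $V$ acting on a single site satisfies

$$V\rho_x^\theta V^\dagger\le\|V\|^2w^{-\theta}\rho_x^\theta,\tag{5}$$

because $V\rho_a^\theta V^\dagger\le\|V\|^2I$ and $I\le w^{-\theta}\rho_a^\theta$.

**Definition 1 (Reliability function).** An $(n,M)$ code consists of $M$ words in $\mathcal X^n$ and a measurement with $M$ outcomes. Let $P_e^*(n,M)$ be the least error probability of such a code for equally likely messages. As in [1], [2], for $R>0$ we let $E^*(R)$ be the supremum of

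$$\liminf_{n\to\infty}-\frac1n\log P_e^*(n,M_n)$$

over all sequences with $\liminf_n\frac1n\log M_n>R$.

**Definition 2 (Information spectra).** For a distribution $P$ on $\mathcal X^n$, let $\sigma_\theta\triangleq\sum_xP(x)\rho_x^\theta$ and $\Pi_{x,\lambda}\triangleq\{\rho_x=\lambda\}$. For $t>0$, define

$$F(P,t)\triangleq\sum_xP(x)\operatorname{Tr}\big[\rho_x\{\rho_x\le t\sigma_1\}\big],$$

$$F^{(\theta)}(P,t)\triangleq\sum_xP(x)\sum_\lambda\lambda\operatorname{Tr}\big[\Pi_{x,\lambda}\{t\sigma_\theta\ge\lambda^\theta\}\big].$$

With suprema over all sequences of distributions $P_n$ on $\mathcal X^n$, set

$$E_{\rm PV}(R)\triangleq\sup_{\{P_n\}}\liminf_{n\to\infty}-\frac1n\log F(P_n,e^{nR}),$$

$$E^{(\theta)}_{\rm PV}(R)\triangleq\sup_{\{P_n\}}\liminf_{n\to\infty}-\frac1n\log F^{(\theta)}(P_n,e^{nR}).$$

The function $F$ is the spectrum of [7]. For commuting states, $F(P,t)=F^{(1)}(P,t)=\Pr[i(X^n;Y^n)\le\log t]$, and $F^{(\theta)}$ is the corresponding tail of the tilted information density of [1].

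We use two known results.

**Proposition 1 (Gao's union bound [22]).** For $\rho\ge0$ and projectors $D_1,\dots,D_m$,

$$\operatorname{Tr}\rho-\operatorname{Tr}[D_m\cdots D_1\rho D_1\cdots D_m]\le4\sum_i\operatorname{Tr}[\rho\bar D_i].$$

**Proposition 2 (Efron–Stein inequality [23, Thm. 3.1]).** Let $Y$ have independent coordinates, and let $Y^{(k)}$ be obtained by resampling coordinate $k$ independently. Then every real square-integrable $g(Y)$ satisfies

$$\operatorname{Var}g(Y)\le\sum_k\mathbb E\big[(g(Y)-g(Y^{(k)}))_+^2\big].$$

We also need two elementary lemmas, which are proved in Appendix A. Throughout, $X$ and $X'$ are independent with distribution $P$.

**Lemma 1.** Let $\ell(x)\ge0$ and $q(u,x)\ge0$, and write $q=q(X',X)$. If $\mathbb Eq\le1/(32M)$, then there are words $x_1,\dots,x_M$ such that

$$\frac1M\sum_m\Big(\ell(x_m)+\sum_{m'\ne m}q(x_m,x_{m'})\Big)\le4\,\mathbb E\ell(X)+8M\,\mathbb E\big[q\,\mathbf 1(q\le\tfrac14)\big].$$

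**Lemma 2.** If the channel has full rank and $\frac1n\log M_n\to R>0$, then

$$E^*(R)\ge\liminf_{n\to\infty}-\frac1n\log P_e^*(n,M_n).$$

### B. Upper bounds for the channel reliability function

**Theorem 2.** For every memoryless classical-quantum channel, every $R>0$ and every $\theta\ge1$,

$$E^*(R)\le E_{\rm PV}(R)\qquad\text{and}\qquad E^*(R)\le E_{\rm PV}^{(\theta)}(R).$$

*Proof:* Take codes with $\liminf_n\frac1n\log M_n>R$, and let $P_n$ be the distribution of the transmitted word. Apply Theorem 1 with the uniform prior and $\alpha=e^{nR}/M_n$. The sums in (3) and (4) are then $F(P_n,e^{nR})$ and $F^{(\theta)}(P_n,e^{nR})$. Since $\alpha\to0$, both prefactors tend to one. ∎

### C. Information-spectral characterization for binary-input channels

We call a channel *jointly diagonalizable* if $\mathbb C^d$ has a basis of unit vectors $\psi_1,\dots,\psi_d$, not necessarily orthogonal, such that

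$$\rho_a=\sum_{b=1}^dW(b|a)\,|\psi_b\rangle\langle\psi_b|,\qquad a\in\mathcal X,\tag{6}$$

for some classical channel $W$.

Every full-rank binary-input channel has this property. Indeed, choose an orthonormal eigenbasis $\{v_b\}$ of $\rho_0^{-1/2}\rho_1\rho_0^{-1/2}$ and normalize the vectors $\rho_0^{1/2}v_b$. Channels with commuting states also satisfy (6).

**Theorem 3.** Let the channel have full rank, and let it be binary-input or, more generally, jointly diagonalizable. Then for all $n$ and $M$, every distribution $P$ on $\mathcal X^n$ and every $t\ge400n^2w^{-4}M$,

$$P_e^*(n,M)\le20\,F(P,t).\tag{7}$$

Consequently,

$$E^*(R)=E_{\rm PV}(R)\qquad\text{for every }R>0.\tag{8}$$

The main step is the following bound on the variance of a threshold test.

**Lemma 3.** Under the assumptions of Theorem 3 on the channel, fix $P$, $x$ and $t>0$. Let $D=\{\rho_x>t\sigma_1\}$, $\varepsilon=\operatorname{Tr}[\rho_x\bar D]$ and $q(u)=\operatorname{Tr}[\rho_uD]$. Then

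$$t\sum_uP(u)\,q(u)\big(1-q(u)\big)\le35\,n^2w^{-4}\varepsilon.$$

*Proof:* Put $\rho=\rho_x$, $\tau=t\sigma_1$ and $J=\rho-\tau$. The positive and negative parts of $J$ are $J_+=DJ$ and $J_-=-J\bar D$, and they satisfy

$$D\rho D=J_++D\tau D,\qquad\bar D\tau\bar D=J_-+\bar D\rho\bar D.\tag{9}$$

*Step 1: leaving the range of $D$.* Let $V$ act on one site. By (5),

$$\|\bar DVD\rho^{1/2}\|_2\le\|\bar DV\rho^{1/2}\|_2+\|V\|\,\|\bar D\rho^{1/2}\|_2\le2\|V\|\sqrt{\varepsilon/w}.$$

By (9), both $J_+$ and $D\tau D$ are at most $D\rho D$. Therefore

$$\max\Big\{\|\bar DVJ_+^{1/2}\|_2^2,\ \|\bar DVD\tau^{1/2}\|_2^2\Big\}\le4\|V\|^2\varepsilon/w.\tag{10}$$

*Step 2: entering the range of $D$.* Let $\{\phi_b\}$ be the dual basis, defined by $\langle\phi_b|\psi_{b'}\rangle=\delta_{bb'}$. Let $B_{k,b}$ be the operator $|\psi_b\rangle\langle\phi_b|$ acting on site $k$. Since $w\|\phi_b\|^2\le\langle\phi_b|\rho_a|\phi_b\rangle=W(b|a)$, we have $\sum_b\|B_{k,b}\|^2\le1/w$.

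Fix $B=B_{k,b}$. By (6), $B\rho_u$ is Hermitian for every word $u$. Hence $BJ=JB^\dagger$, which gives

$$DBJ_-=-DBJ\bar D=-J_+B^\dagger\bar D.$$

The Cauchy–Schwarz inequality and (10) now yield

$$\operatorname{Tr}[DBJ_-B^\dagger]=-\operatorname{Tr}[J_+B^\dagger\bar DB^\dagger]\le\|\bar DBJ_+^{1/2}\|_2\,\|\bar DB^\dagger J_+^{1/2}\|_2\le4\|B\|^2\varepsilon/w.\tag{11}$$

With the second identity in (9), this shows that $\|DB\bar D\tau^{1/2}\|_2^2\le5\|B\|^2\varepsilon/w$. The two terms of the commutator $[D,B]=DB\bar D-\bar DBD$ have orthogonal ranges. Using (10) for the second term, we obtain

$$\sum_{k,b}\big\|[D,B_{k,b}]\tau^{1/2}\big\|_2^2\le9n\varepsilon/w^2.\tag{12}$$

*Step 3: the vectors $\psi_y$ are nearly eigenvectors of $D$.* For $y\in\{1,\dots,d\}^n$, let $\psi_y=\psi_{y_1}\otimes\cdots\otimes\psi_{y_n}$. Then

$$\tau=\sum_y\mu(y)|\psi_y\rangle\langle\psi_y|,\qquad\mu(y)\triangleq t\sum_uP(u)W^n(y|u).$$

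Put $g(y)=\langle\psi_y|D|\psi_y\rangle$ and $r_y=D\psi_y-g(y)\psi_y$, so that $\|r_y\|^2=g(y)(1-g(y))$.

For fixed $y$, let $L_k$ be the projector $I-|\psi_{y_k}\rangle\langle\psi_{y_k}|$ on site $k$. These projectors commute, so $I-|\psi_y\rangle\langle\psi_y|\le\sum_kL_k$. Also $L_kB_{k,y_k}=0$ and $B_{k,y_k}\psi_y=\psi_y$, whence $L_kD\psi_y=L_k[D,B_{k,y_k}]\psi_y$. Thus

$$\|r_y\|^2\le\sum_k\|L_kD\psi_y\|^2\le\sum_{k,b}\big\|[D,B_{k,b}]\psi_y\big\|^2.$$

Summing against $\mu$ and using (12),

$$\sum_y\mu(y)\,g(y)(1-g(y))\le9n\varepsilon/w^2.\tag{13}$$

*Step 4: changing one coordinate of $y$.* Let $\phi=\sum_b\phi_b$, and let $S$ be $|\psi_b\rangle\langle\phi|$ on site $k$. Then $\|S\|^2\le1/w$, because $\langle\phi|\rho_a|\phi\rangle=1$. Also $S\psi_y=\psi_{y'}$, where $y'=y^{k\to b}$ is $y$ with coordinate $k$ replaced by $b$. Hence

$$g(y)\bar D\psi_{y'}=\bar DSD\psi_y-\bar DSr_y.$$

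Since $0\le g\le1$, we have $g(y)-g(y')\le g(y)(1-g(y'))$. It follows that

$$(g(y)-g(y'))_+^2\le g(y)^2(1-g(y'))\le2\|\bar DSD\psi_y\|^2+\frac2w\|r_y\|^2.$$

By (10) and (13), for each $k$ and $b$,

$$\sum_y\mu(y)\big(g(y)-g(y^{k\to b})\big)_+^2\le\frac{8\varepsilon}{w^2}+\frac{18n\varepsilon}{w^3}\le\frac{26n\varepsilon}{w^3}.\tag{14}$$

Finally, let $Y\sim W^n(\cdot|u)$, so that $q(u)=\mathbb Eg(Y)$. By Proposition 2,

$$\begin{aligned}q(u)(1-q(u))&=\mathbb E[g(Y)(1-g(Y))]+\operatorname{Var}g(Y)\\&\le\mathbb E[g(Y)(1-g(Y))]+\sum_{k,b}\mathbb E\big[(g(Y)-g(Y^{k\to b}))_+^2\big].\end{aligned}$$

Multiply by $tP(u)$ and sum over $u$. There are $nd\le n/w$ pairs $(k,b)$, so (13) and (14) bound the result by $9n\varepsilon/w^2+26n^2\varepsilon/w^4$. ∎

*Proof of Theorem 3:* Let $D_x=\{\rho_x>t\sigma_1\}$, $\ell(x)=\operatorname{Tr}[\rho_x\bar D_x]$ and $q(u,x)=\operatorname{Tr}[\rho_uD_x]$. Then $\mathbb E\ell(X)=F(P,t)$. Since $t\operatorname{Tr}[\sigma_1D_x]\le\operatorname{Tr}[\rho_xD_x]\le1$, we have $\mathbb Eq\le1/t\le1/(32M)$. By Lemma 3,

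$$8M\,\mathbb E\big[q\,\mathbf 1(q\le\tfrac14)\big]\le\frac{32M}{3}\,\mathbb E[q(1-q)]\le\frac{1120\,n^2M}{3w^4t}F(P,t)\le F(P,t).$$

Take the words provided by Lemma 1. The decoder performs the tests $D_{x_1},D_{x_2},\dots$ in turn and announces the first one that accepts. By Proposition 1, message $m$ has error probability at most $4\big(\ell(x_m)+\sum_{m'\ne m}q(x_m,x_{m'})\big)$. Averaging over $m$ gives (7).

Now let $\{P_n\}$ be any input sequence. Apply (7) with $t=e^{nR}$ and $M_n=\lfloor w^4e^{nR}/(400n^2)\rfloor$. Lemma 2 gives $E^*(R)\ge E_{\rm PV}(R)$, and Theorem 2 gives the reverse inequality. ∎

**Observation 1.** For the channels of Theorem 3, combining (3) and (7) gives

$$\tfrac12\inf_PF(P,M/2)\le P_e^*(n,M)\le20\inf_PF\big(P,400n^2w^{-4}M\big).$$

Thus the spectrum determines the optimal error probability, however small, up to a constant factor and a shift of $2\log n+O(1)$ nats in the message size.

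**Observation 2.** The difficulty caused by noncommutativity lies in Step 2. Outside the range of $D$, the operator $\tau$ can be exponentially larger than $\rho$. A very small transition amplitude into the range of $D$ could therefore carry a large $\tau$-weight. Identity (11) excludes this for the operators $B_{k,b}$. For general channels we have no such identity, and we use tilting to suppress these transitions.

### D. Tilted characterization for arbitrary finite input alphabets

Let $\Lambda$ be the set of all eigenvalues of the states $\rho_x$, $x\in\mathcal X^n$, and let $N=|\Lambda|$. Each element of $\Lambda$ is a product of $n$ single-letter eigenvalues, so $N\le(n+1)^{d|\mathcal X|}$.

**Theorem 4.** Let the channel have full rank, and let $\theta\ge1$. Then for all $n$ and $M$, every distribution $P$ on $\mathcal X^n$ and every $t\ge32NM$,

$$P_e^*(n,M)\le328\,nNw^{-2}\,F^{(\theta)}(P,t)^{\theta/(\theta+1)}.\tag{15}$$

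Consequently, for every $R>0$,

$$\frac\theta{\theta+1}E^{(\theta)}_{\rm PV}(R)\le E^*(R)\le E^{(\theta)}_{\rm PV}(R),\qquad\text{and so}\qquad E^*(R)=\lim_{\theta\to\infty}E^{(\theta)}_{\rm PV}(R).\tag{16}$$

*Proof:* Let $\varepsilon\in(0,1]$ be any upper bound on $F^{(\theta)}(P,t)$, and put $\eta=\varepsilon^{\theta/(\theta+1)}\ge\varepsilon$. Define

$$\tau=(t\sigma_\theta)^{1/\theta},\qquad Q_s=\{\tau<s\},\qquad A_x=\sum_{\lambda\in\Lambda}Q_\lambda\Pi_{x,\lambda}.$$

Let

$$\varepsilon_x=\|(I-A_x)\rho_x^{1/2}\|_2^2=\sum_\lambda\lambda\operatorname{Tr}[\Pi_{x,\lambda}\bar Q_\lambda],$$

so that $\mathbb E\varepsilon_X=F^{(\theta)}(P,t)\le\varepsilon$.

*Step 1: operator bounds.* The projectors $\Pi_{x,\lambda}$, $\lambda\in\Lambda$, are mutually orthogonal. Hence $A_x\rho_x^rA_x^\dagger=\sum_\lambda\lambda^rQ_\lambda\Pi_{x,\lambda}Q_\lambda$ for every real $r$. Taking $r=0$ and $r=-1$ gives

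$$\|A_x\|^2\le N,\qquad\|\tau^{1/2}A_x\rho_x^{-1/2}\|^2\le N.\tag{17}$$

From $\Pi_{x,\lambda}\le(\rho_x/\lambda)^\theta$ and $\theta\ge1$,

$$t\,\mathbb E[Q_\lambda\Pi_{X,\lambda}Q_\lambda]\le(\tau/\lambda)^\theta Q_\lambda\le(\tau/\lambda)Q_\lambda\le Q_\lambda.\tag{18}$$

Taking $r=0$ and $r=1$, we obtain

$$t\,\mathbb E[A_XA_X^\dagger]\le NI,\qquad t\,\mathbb E[A_X\rho_XA_X^\dagger]\le N\tau.\tag{19}$$

Now let $Z_x$ be any operators with $t\,\mathbb E[Z_XZ_X^\dagger]\le\kappa I$. Write $\rho_u^{1/2}=\rho_u^{1/2}(I-A_u)^\dagger+\rho_u^{1/2}A_u^\dagger$. Averaging the first term over $X$ and the second over $X'$, and using (19), gives

$$t\,\mathbb E\|\rho_{X'}^{1/2}Z_X\|_2^2\le2\kappa\varepsilon+2N\,\mathbb E\|\tau^{1/2}Z_X\|_2^2.\tag{20}$$

*Step 2: commutators with one-site unitaries.* Let $V$ be a unitary on one site, and put $K=w^{-1}\varepsilon^{-1/(\theta+1)}$. Split $[V,A_x]=Z_x'+Z_x''$, where

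$$Z_x'=\sum_\lambda Q_{K\lambda}[V,A_x]\Pi_{x,\lambda},\qquad Z_x''=\sum_\lambda\bar Q_{K\lambda}[V,A_x]\Pi_{x,\lambda}.$$

Changing one factor of a product eigenvector of $\rho_x$ multiplies its eigenvalue by at most $1/w\le K$. Hence $\Pi_{x,\lambda'}V\Pi_{x,\lambda}=0$ for $\lambda'>K\lambda$, and so $\bar Q_{K\lambda}A_xV\Pi_{x,\lambda}=0$. Therefore

$$Z_x''=\sum_\lambda\bar Q_{K\lambda}VQ_\lambda\Pi_{x,\lambda}.$$

By (5), $V^\dagger\tau^\theta V\le w^{-\theta}\tau^\theta$. It follows that

$$Q_\lambda V^\dagger\bar Q_{K\lambda}VQ_\lambda\le(K\lambda)^{-\theta}Q_\lambda V^\dagger\tau^\theta VQ_\lambda\le(wK)^{-\theta}I=\eta I.$$

That is, $\|\bar Q_{K\lambda}VQ_\lambda\|^2\le\eta$. With (18), this gives

$$t\,\mathbb E[Z_X''(Z_X'')^\dagger]\le N\eta I,\qquad t\,\mathbb E\|\rho_{X'}^{1/2}Z_X''\|_2^2\le N\eta.\tag{21}$$

Next, $Z_x'=VA_x-A_xV-Z_x''$, so (19) and (21) give $t\,\mathbb E[Z_X'(Z_X')^\dagger]\le9NI$. Also $[V,A_x]=(I-A_x)V-V(I-A_x)$. Using $\tau Q_{K\lambda}\le K\lambda I$ and then (5),

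$$\|\tau^{1/2}Z_x'\|_2^2\le K\big\|[V,A_x]\rho_x^{1/2}\big\|_2^2\le4K\varepsilon_x/w.$$

Since $K\varepsilon=\eta/w$, inequality (20) yields $t\,\mathbb E\|\rho_{X'}^{1/2}Z_X'\|_2^2\le18N\varepsilon+8N\eta/w^2$. Combining this with (21),

$$t\,\mathbb E\big\|\rho_{X'}^{1/2}[V,A_X]\big\|_2^2\le54N\eta/w^2.\tag{22}$$

*Step 3: bounding the interference.* For words $u$ and $x$, define

$$q=\operatorname{Tr}[\rho_uA_xA_x^\dagger],\qquad a=\operatorname{Tr}[\rho_uA_x],\qquad\delta=\|\rho_u^{1/2}A_x(I-A_x^\dagger)\|_2,$$

and evaluate them at $(u,x)=(X',X)$. Lemma 4 in Appendix B and (22) give

$$t\,\mathbb E[q-|a|^2]\le54nN\eta/w^2.$$

To bound $\delta$, apply (20) to $Z_x=A_x(I-A_x^\dagger)$. By (17) and (19), we may take $\kappa=4N^2$. By (17),

$$\|\tau^{1/2}Z_x\|_2^2\le N\|\rho_x^{1/2}(I-A_x^\dagger)\|_2^2=N\varepsilon_x.$$

Hence $t\,\mathbb E\delta^2\le10N^2\varepsilon$.

The Cauchy–Schwarz inequality gives $|a-q|\le\delta$, and so $q\le2q^2+2\delta^2+(q-|a|^2)$. When $q\le\frac14$, this implies $q\le4\delta^2+2(q-|a|^2)$. The right side is always nonnegative. Therefore

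$$t\,\mathbb E\big[q\,\mathbf 1(q\le\tfrac14)\big]\le148\,nN^2\eta/w^2.\tag{23}$$

In addition, (19) gives $\mathbb Eq\le N/t\le1/(32M)$.

*Step 4: the code.* Take the words provided by Lemma 1 with $\ell(x)=N\varepsilon_x$. Define the projectors

$$D_{m,\lambda}=\{Q_\lambda\Pi_{x_m,\lambda}Q_\lambda\ge\tfrac12\},$$

which satisfy $D_{m,\lambda}\le2Q_\lambda\Pi_{x_m,\lambda}Q_\lambda$. The decoder performs these tests in order of decreasing $\lambda$, with ties in any fixed order. It announces the index $m$ of the first test that accepts.

Fix $m$ and write $\Pi_\lambda=\Pi_{x_m,\lambda}$. Apply Proposition 1 to each component $\lambda\Pi_\lambda$ of $\rho_{x_m}$. The error probability of message $m$ is then at most

$$4\sum_\lambda\lambda\Big(\operatorname{Tr}[\Pi_\lambda\bar D_{m,\lambda}]+\sum_{\lambda'>\lambda}\operatorname{Tr}[\Pi_\lambda D_{m,\lambda'}]+\sum_{m'\ne m}\sum_{\lambda'}\operatorname{Tr}[\Pi_\lambda D_{m',\lambda'}]\Big).$$

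For the first term, let $s_i$ be the eigenvalues of $\Pi_\lambda Q_\lambda\Pi_\lambda$ on the range of $\Pi_\lambda$. Its nonzero eigenvalues are those of $Q_\lambda\Pi_\lambda Q_\lambda$, and $D_{m,\lambda}\le Q_\lambda$. Hence

$$\operatorname{Tr}[\Pi_\lambda\bar D_{m,\lambda}]=\sum_i\big(1-s_i\mathbf 1(s_i\ge\tfrac12)\big)\le2\sum_i(1-s_i)=2\operatorname{Tr}[\Pi_\lambda\bar Q_\lambda].$$

For the second term, $\Pi_{\lambda'}\Pi_\lambda=0$ and $\bar Q_{\lambda'}\le\bar Q_\lambda$, so

$$\operatorname{Tr}[\Pi_\lambda D_{m,\lambda'}]\le2\|\Pi_{\lambda'}Q_{\lambda'}\Pi_\lambda\|_2^2=2\|\Pi_{\lambda'}\bar Q_{\lambda'}\Pi_\lambda\|_2^2\le2\operatorname{Tr}[\Pi_\lambda\bar Q_\lambda].$$

For the third term, $\sum_{\lambda'}D_{m',\lambda'}\le2A_{x_{m'}}A_{x_{m'}}^\dagger$.

Thus message $m$ has error probability at most $8\big(N\varepsilon_{x_m}+\sum_{m'\ne m}q(x_m,x_{m'})\big)$. By Lemma 1, (23) and $t\ge32NM$,

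$$P_e^*(n,M)\le8\big(4N\varepsilon+37nN\eta/w^2\big)\le328\,nN\eta/w^2.$$

Taking the infimum over admissible $\varepsilon$ proves (15).

Finally, take $t=e^{nR}$ and $M_n=\lfloor e^{nR}/(32N)\rfloor$. Since $N$ is polynomial in $n$, Lemma 2 gives the first inequality in (16). The second is Theorem 2. ∎

**Observation 3.** The factor $\theta/(\theta+1)$ does not depend on the channel, its dimension or the rate. In particular, the untilted bound $E^{(1)}_{\rm PV}(R)$ is at most $2E^*(R)$ for every full-rank channel.

### E. Examples

*1) Binary pure-state channel.* Let the two output states be pure, with $c\in(0,1)$ the modulus of their inner product. We first recall why

$$E^*(R)\le\log(1/c).$$

At least half of the messages of a code have error probability at most $2P_e$. By Plotkin's bound, two of them have words at Hamming distance $h\le(\frac12+o(1))n$. By Helstrom's formula, their two error probabilities sum to at least $1-\sqrt{1-c^{2h}}\ge c^{2h}/2$.

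Now let $P$ be uniform on $\{0,1\}^n$. Then $\sigma_\theta=\sigma_1$ is the $n$th tensor power of a state with eigenvalues $(1\pm c)/2$. Hence $F^{(\theta)}(P,e^{nR})=0$ when $R<\log\frac2{1+c}$. At these rates $E^{(\theta)}_{\rm PV}(R)=\infty$ for every $\theta$, so (16) fails.

For the other spectrum, write $\rho_x=|\psi\rangle\langle\psi|$, $J=\rho_x-t\sigma_1$ and $\bar D=\{J\le0\}$. We have $(I-J)\psi=t\sigma_1\psi$, and $I-J\ge I$ on the range of $\bar D$. Hence $\|\bar D\psi\|\le t\|\sigma_1\psi\|$. Averaging over $x$ gives $F(P,t)\le t^2\operatorname{Tr}\sigma_1^3$, and so

$$E_{\rm PV}(R)\ge\log\frac4{1+3c^2}-2R.$$

For $\frac13<c<1$, this exceeds $E^*(R)$ on the nonempty interval $0<R<\frac12\log\frac{4c}{1+3c^2}$. So (8) also fails without full rank. Any positive amount of depolarizing noise restores both formulas, by Theorems 3 and 4.

*2) Binary symmetric channel.* Theorem 3 applies to the BSC with crossover probability in $(0,1)$. This conflicts with the numerical conclusion drawn in [1, Sec. IV-D] that (2) is loose for this channel. That conclusion rests on a plot of

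$$\sup_{P_X:\,H(X)>R}\ \sup_{s>0}\ \big\{-sR-\log\mathbb Ee^{-s\,i(X;Y)}\big\}.$$

For $s\le1$, Jensen's inequality bounds the expression in braces by $sI(X;Y)\le\log2$. For $s>1$ it is negative, because $\mathbb Ee^{-s\,i}\ge(\mathbb Ee^{-i})^s=1$. The curve in [1, Fig. 4] starts above $2.5$, so it cannot represent this expression.

## IV. Conclusion

We extended the Poor–Verdú bound and its tilted form to quantum hypothesis testing and proved corresponding achievability results for full-rank memoryless classical-quantum channels. For binary-input and other jointly diagonalizable channels, the Hayashi–Nagaoka spectrum gives the reliability function exactly at every positive rate. For any finite input alphabet, the tilted spectrum gives it within a factor of $1+1/\theta$, and exactly in the limit.

The formulas involve an optimization over input sequences, and we do not obtain a single-letter expression at low rates. We have also not determined whether (8) holds for all full-rank channels with three or more inputs. The method of Section III-C would require a substitute for identity (11).

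## Appendix A

*Proof of Lemma 1:* Draw $X_1,\dots,X_{2M}$ independently from $P$. Call the index $j$ *blocked* if $q(X_i,X_j)>\frac14$ for some $i\ne j$. By Markov's inequality and the union bound, each index is blocked with probability at most $2M\cdot4\,\mathbb Eq\le\frac14$. Hence the event $G$ that at most $M$ indices are blocked has probability at least $\frac12$.

Let

$$\Xi=\sum_i\ell(X_i)+\sum_{i\ne j}q(X_i,X_j)\,\mathbf 1\big(q(X_i,X_j)\le\tfrac14\big).$$

Since $\Xi\ge0$, some outcome in $G$ satisfies

$$\Xi\le2\,\mathbb E\Xi\le4M\,\mathbb E\ell(X)+8M^2\,\mathbb E\big[q\,\mathbf 1(q\le\tfrac14)\big].$$

Keep $M$ unblocked indices of this outcome. Every ordered pair of distinct kept indices has $q\le\frac14$, so the left side in the lemma is at most $\Xi/M$. ∎

*Proof of Lemma 2:* Fix $\gamma>0$ and a letter $a_0$, and put $n'=\lceil(1+\gamma)n\rceil$. Take an optimal $(n',M_{n'})$ code and transmit only the first $n$ letters of each word. The receiver appends $n'-n$ copies of $\rho_{a_0}$ and applies the original measurement. Since $\rho_{a_0}\le\rho_a/w$ for every $a$,

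$$P_e^*(n,M_{n'})\le w^{-(n'-n)}P_e^*(n',M_{n'}).$$

The new codes have limiting rate $(1+\gamma)R>R$. If $\beta$ denotes the limit inferior in the lemma, it follows that $E^*(R)\ge(1+\gamma)\beta-\gamma\log(1/w)$. Let $\gamma\downarrow0$. ∎

## Appendix B

The following lemma is the usual tensorization of variance, written for operators.

**Lemma 4.** Let $\rho$ be a full-rank product state on $n$ sites and let $A$ be any operator. If $V_k$ is a Haar-distributed unitary on site $k$, then

$$0\le\|\rho^{1/2}A\|_2^2-|\operatorname{Tr}[\rho A]|^2\le\sum_{k=1}^n\mathbb E\big\|\rho^{1/2}[V_k,A]\big\|_2^2.$$

*Proof:* Equip the operators with the inner product $\operatorname{Tr}[A^\dagger\rho B]$. This space is the tensor product of the one-site operator spaces, and the identity is a unit vector in each factor. Let $e_k$ be the orthogonal projection onto that vector in factor $k$.

The middle expression in the lemma is the squared norm of $(1-\prod_ke_k)A$. The projections $e_k$ commute, so $1-\prod_ke_k\le\sum_k(1-e_k)$.

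The norm of $(1-e_k)A$ is the distance from $A$ to the operators that act as the identity on site $k$. One such operator is $\mathbb E[V_kAV_k^\dagger]$. By convexity, the squared distance is therefore at most

$$\mathbb E\big\|\rho^{1/2}(A-V_kAV_k^\dagger)\big\|_2^2=\mathbb E\big\|\rho^{1/2}[V_k,A]\big\|_2^2.$$

Summing over $k$ completes the proof. ∎
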